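\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Error Bounds for\\ Randomized Quasi-Monte Carlo Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

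\begin{document}
\maketitle

\begin{abstract}
We revisit kernel approximation by randomized quasi-Monte Carlo (RQMC) features. \citet{HH25} proved that $M$ scrambled Sobol' features in dimension $d+1$ have mean square error $O(\log^d M/M^2)$, with an explicit constant. We give a short, self-contained proof of this theorem, including the constant. Its key step is a pointwise inequality: the primitive of a Haar function is small enough to cancel the boundary singularity of the integrand's derivative. No Walsh series, singular integrals or quoted variance bounds are needed. The proof applies to every scrambled net in base $2$, and it saves one logarithmic factor in the shift-invariant case. We also give a brief direct proof of their deterministic $O(\log^{2d}M/M)$ bound.
\end{abstract}

\section{Introduction}

Kernel methods are a standard tool for nonparametric learning, but their cost grows quickly with the sample size. Random features \citep{RR07} lower this cost by writing the kernel as an integral and replacing the integral with an average over $M$ points. Independent points give a mean square error of order $1/M$. Quasi-Monte Carlo (QMC) points can do better \citep{ASYM16,HSH24}. Their analysis is complicated by the derivatives of the integrand, which blow up at the boundary of the unit cube.

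\citet{HH25} studied features built from randomized quasi-Monte Carlo (RQMC) points. We regard their Theorem~2.9 as the main theorem of that work: it has the best rate, and its proof fills most of their appendix. It bounds the mean square error of scrambled Sobol' features by an explicit multiple of $\log^dM/M^2$.

In this paper, we prove that theorem from two short lemmas. Beyond elementary analysis, the proof takes for granted only that the Haar functions form an orthogonal basis of $L^2$. We also reprove the other principal approximation result of \citet{HH25}, the deterministic bound in their Theorem~2.11.

\subsection{Background on Nets and Scrambling}
\label{sec:background}

Throughout, $d\ge1$ and $s=d+1$. Integrals without a domain are over $(0,1)^s$. For points $\bw_1,\dots,\bw_M$ we write
\[
Qg=\frac1M\sum_{i=1}^M g(\bw_i).
\]
Their \emph{star discrepancy} $D_M^*$ is the supremum of $|Q\one_B-\operatorname{vol}B|$ over axis-parallel boxes $B$ anchored at the origin.

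A \emph{dyadic interval} is a set $[k2^{-\ell},(k+1)2^{-\ell})\subseteq[0,1)$ with $k,\ell\in\N_0$. A \emph{cell of shape} $\bl\in\N_0^s$ is a product of dyadic intervals of lengths $2^{-\ell_1},\dots,2^{-\ell_s}$. Its volume is $2^{-|\bl|}$, where $|\bl|=\sum_j\ell_j$. For $m\ge t\ge0$, a \emph{$(t,m,s)$-net in base $2$} consists of $M=2^m$ points such that $Q\one_B=\operatorname{vol}B$ for every cell $B$ of volume $2^{t-m}$. A \emph{$(t,s)$-sequence} is an infinite sequence whose successive blocks of $2^m$ points are such nets, for every $m\ge t$. Sobol' sequences are the usual example.

\paragraph{Scrambling.}
The nested uniform scramble of \citet{Owen95} attaches an independent fair coin to each pair consisting of a coordinate and a finite binary string. In each coordinate of each point, the $k$th binary digit is flipped or kept according to the coin of the first $k-1$ original digits. A scrambled net has the following three properties.
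\begin{itemize}
\item[(S1)] \emph{Each point is uniformly distributed}, because its digits use different coins.
\item[(S2)] \emph{The points almost surely form a $(t,m,s)$-net}, because the scramble permutes the cells of each shape.
\item[(S3)] \emph{The joint law of the points is unchanged if, in one coordinate, the two halves of a fixed dyadic interval $I$ are exchanged by translation.} Indeed, the exchange reverses one coin, that of the string which is mapped to $I$. Which string this is depends only on the coins of shorter strings.
\end{itemize}

\subsection{Literature Review}

The analysis of scrambled nets by orthogonal expansion is due to \citet{Owen97}. He used Haar functions, showed that the terms are uncorrelated, and expressed the variance through gain coefficients. \citet[Chapter~13]{DP10} give a Walsh version of this theory, and \citet{PO21} give sharper gain bounds in base $2$. The content of our Lemma~\ref{lem:points} is therefore known; we include a direct proof of a few lines. The half-exchange argument in that proof also appears in \citet{EJJ26}, for a different random point set. \citet{CJJ26} use Haar functions to simplify the analysis of another randomized QMC method.

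The boundary growth condition comes from \citet{Owen06}. The closest work to ours is \citet{Liu24}, whose variance bound under this condition contains the rate $\log^dM/M^2$. \citet{HH25} follow his argument and track the constants. Both proofs quote the variance theory just described and rewrite blocks of the Walsh series as alternating sums over neighboring cells. They then integrate the singular weight twice and estimate the resulting second differences by Taylor series. The shorter argument of \citet{Liu25} needs an integrable mixed derivative, which is not available here.

We keep Owen's decomposition into levels and replace the estimate of each level. That Haar functions are derivatives of tent functions is classical, and underlies the Faber--Schauder system. Our observation is that a tent divided by the distance to the boundary is \emph{pointwise} at most $1/(2k+1)$, where $k$ counts the intervals between the tent and the boundary. These are the weights that \citet{HH25} reach at the end of their Taylor expansion. The resulting Lemma~\ref{lem:coef} replaces the five lemmas of their Appendix~A.2, and none of the four results quoted in their Appendix~B is assumed.

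For the deterministic bound we clamp the integrand away from the boundary, as in \citet{Owen06}, \citet{HSH24} and \citet{HH25}, and use the standard argument behind the Koksma--Hlawka inequality \citep{Hlawka61}. The simplification there is modest: the discrepancy alone controls the points near the boundary, so no net structure is needed.

\subsection{Organization}

Section~\ref{sec:results} states the average and deterministic error bounds. They are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:tech} contains a standard counting fact, used only to put the constant in its published form.

\section{Kernel Approximation with RQMC Features}
\label{sec:results}

This section recalls the setting of \citet{HH25} and states the results.

\begin{definition}[RQMC features]
Let $K$ be a kernel on $\cX\subseteq\R^d$ of the form
\[
K(\x,\x')=\int f_{\x,\x'},\qquad f_{\x,\x'}(\bw)=\psi(\x,\bw)\psi(\x',\bw).
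\]
Given RQMC points $\bw_1,\dots,\bw_M$, its feature approximation is $K_M(\x,\x')=Qf_{\x,\x'}$.
\end{definition}

Suppose that $K$ is shift invariant, and that its spectral measure is a product of probability measures with distribution functions $\Phi_1,\dots,\Phi_d$. One then takes $\psi(\x,\bw)=\sqrt2\cos(\x^\top\bm\xi+2\pi\omega_s)$ with $\xi_j=\Phi_j^{-1}(\omega_j)$, so that
\begin{equation}
\label{eq:cos}
f_{\x,\x'}(\bw)=\cos\bigl((\x-\x')^\top\bm\xi\bigr)+\cos\bigl((\x+\x')^\top\bm\xi+4\pi\omega_s\bigr).
\end{equation}
Write $\phi(y)=\min(y,1-y)$. For $u\subseteq\{1,\dots,s\}$, let $\partial^u$ differentiate once in each variable indexed by $u$, in increasing order.

\begin{condition}
\label{cond:shift}
$K$ is a shift-invariant kernel as above, $\cX$ is compact, and there are constants $C_j$ with $(\Phi_j^{-1})'\le C_j/\phi$ on $(0,1)$ for $j=1,\dots,d$.
\end{condition}

\begin{condition}
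\label{cond:growth}
There is a constant $C$ such that, for all $\x,\x'\in\cX$ and all $u\subseteq\{1,\dots,s\}$, including $u=\emptyset$, the derivative $\partial^uf_{\x,\x'}$ exists on $(0,1)^s$ and
\[
|\partial^uf_{\x,\x'}(\bw)|\le C\prod_{j\in u}\phi(\omega_j)^{-1}.
\]
\end{condition}

These are Conditions~1 and~2 of \citet{HH25}, the latter with all exponents $A_j=0$ as in their theorem.

\begin{remark}
\label{rk:C}
Assume Condition~\ref{cond:shift}, and let $D$ be the maximum of $|x_j\pm x_j'|$ over $\x,\x'\in\cX$ and $j\le d$. Differentiating \eqref{eq:cos} gives
\begin{equation}
\label{eq:shiftgrowth}
|\partial^uf_{\x,\x'}(\bw)|\le C\prod_{j\in u\setminus\{s\}}\phi(\omega_j)^{-1},
\qquad
C=4\pi\max_{v\subseteq\{1,\dots,d\}}D^{|v|}\prod_{j\in v}C_j .
\end{equation}
Since $\phi\le1$, Condition~\ref{cond:growth} holds with this $C$. It is the constant of \citet[Remark~2.8]{HH25}, maximized over the index set that is left free there.
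\end{remark}

\subsection{Average Error Bound}

The main result is the following (see Appendix~\ref{pf:main} for a proof). Part~(ii) contains Theorem~2.9 of \citet{HH25}.

\begin{theorem}
\label{thm:main}
Assume Condition~\ref{cond:growth}, or Condition~\ref{cond:shift} with $C$ as in \eqref{eq:shiftgrowth}. Let $M=2^m$ and $m\ge t\ge0$.
\begin{itemize}
\item[(i)] For every scrambled $(t,m,d+1)$-net in base $2$,
\[
\sup_{\x,\x'\in\cX}\E\,|K_M(\x,\x')-K(\x,\x')|^2
\le C^2\,20^{d+1}\binom{m-t+d+1}{d}\frac{2^{2t}}{M^2}.
\]
\item[(ii)] Let $m\ge4$. For the first $M$ points of a scrambled $(t,d+1)$-sequence in base $2$, and in particular of a scrambled Sobol' sequence,
\[
\sup_{\x,\x'\in\cX}\E\,|K_M(\x,\x')-K(\x,\x')|^2
\le C^2\,\frac{2^{2t+7(d+1)}}{d!}\,\frac{(\log_2M)^d}{M^2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
As is well known, the random linear scramble of \citet{Mat98}, with a digital shift, has the same mean square error. That error depends only on the laws of pairs of points, and these agree. In each coordinate, independently, one point is uniform and independent of the digitwise difference of the pair. The difference keeps its digits up to its first $1$ and continues with independent fair bits.
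\end{remark}

The bound \eqref{eq:shiftgrowth} has no singularity in the phase variable $\omega_s$. Using this in the same proof lowers the exponent of $\log M$ from $d$ to $d-1$ (see Appendix~\ref{pf:shift}).

\begin{proposition}
\label{prop:shift}
Assume Condition~\ref{cond:shift}, with $C$ as in \eqref{eq:shiftgrowth}. For every scrambled $(t,m,d+1)$-net in base $2$,
\[
\sup_{\x,\x'\in\cX}\E\,|K_M(\x,\x')-K(\x,\x')|^2
\le C^2\,20^{d+1}\binom{m-t+d}{d-1}\frac{2^{2t}}{M^2}.
\]
\end{proposition}

\subsection{Deterministic Error Bound}

The next bound holds for an arbitrary point set (see Appendix~\ref{pf:det} for a proof).

\begin{theorem}
\label{thm:det}
Assume Condition~\ref{cond:shift}, with $C$ as in \eqref{eq:shiftgrowth}. For any $M\ge2$ points in $(0,1)^{d+1}$,
\[
\sup_{\x,\x'\in\cX}|K_M(\x,\x')-K(\x,\x')|
\le 2^{d+2}\bigl(C(1+2\log M)^d+2\bigr)D_M^*+\frac{16d}{M}.
\]
\end{theorem}

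\begin{remark}
RQMC points lie in the open cube almost surely. If $D_M^*\le C_0\log^dM/M$, the bound is at most $C'\log^{2d}M/M$, where $C'$ depends only on $C_0$, $C$ and $d$. This is Theorem~2.11 of \citet{HH25}, in any base. If $D_M^*\le C_0\log^{d+1}M/M$, we obtain the rate $\log^{2d+1}M/M$ of their Theorem~2.2, almost surely as well as in expectation. Their result on kernel ridge regression takes such a uniform bound as a hypothesis and invokes \citet{HSH24}; we do not revisit it.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in Section~\ref{sec:results}}
\label{app:proofs}

Fix $\x,\x'\in\cX$ and write $f=f_{\x,\x'}$. The error is $Qf-\int f$, and none of the bounds below depends on $\x$ or $\x'$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

By Remark~\ref{rk:C} we may assume Condition~\ref{cond:growth}. Put $n=m-t$.

For a dyadic interval $I$, let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Its \emph{level} is $\ell\ge1$ if these halves have length $2^{-\ell}$. The constant function $1$ has level $0$. A \emph{Haar function} on the cube is a product of such functions, one in each variable. Let $\cH_{\bl}$ be the set of those whose factors have levels $\ell_1,\dots,\ell_s$. The Haar functions form an orthogonal basis of $L^2$, so
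\begin{equation}
\label{eq:expansion}
f=\sum_hc_hh\quad\text{in }L^2,\qquad c_h=\frac{\int fh}{\int h^2}.
\end{equation}
The first lemma concerns only the points, and the second only the integrand.

\begin{lemma}
\label{lem:points}
Distinct Haar functions $h,h'$ satisfy $\E[Qh\,Qh']=0$. For $h\in\cH_{\bl}$, we have $Qh=0$ almost surely if $0<|\bl|\le n$, and
\[
\E(Qh)^2\le4^s\,2^{-n-|\bl|}\qquad\text{if }|\bl|>n.
\]
\end{lemma}

\begin{proof}
Choose a coordinate in which the factors of $h$ and $h'$ differ. We may assume that the level of $h$ there is at least that of $h'$. Then the factor of $h$ is some $h_I$, and the factor of $h'$ is constant on $I$. Exchanging the halves of $I$ negates $Qh$ and fixes $Qh'$. By (S3), $\E[Qh\,Qh']=0$.

A function $h\in\cH_{\bl}$ equals $1$ or $-1$ on each of at most $2^s$ cells of shape $\bl$, and vanishes elsewhere. If $0<|\bl|\le n$, each of these cells is a disjoint union of cells of volume $2^{-n}$, so (S2) gives $Qh=\int h=0$. If $|\bl|>n$, each lies in a cell of volume $2^{-n}$, so (S2) gives $|Qh|\le2^{s-n}$. Also $\E|Qh|\le\int|h|\le2^{s-|\bl|}$ by (S1). Multiplying these two bounds proves the claim.
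\end{proof}

\begin{lemma}
\label{lem:coef}
For every $\bl\in\N_0^s$, we have $\sum_{h\in\cH_{\bl}}c_h^2\le C^2(\pi^2/4)^s$.
\end{lemma}

\begin{proof}
The tent $T_I(y)=\operatorname{dist}(y,\R\setminus I)$ is a primitive of $h_I$. Define $k_I\in\N_0$ by $\operatorname{dist}(I,\{0,1\})=k_I|I|$. For $y\in I$ we have $\phi(y)\ge k_I|I|+T_I(y)$ and $|I|\ge2T_I(y)$. Hence
\begin{equation}
\label{eq:tent}
\frac{T_I(y)}{\phi(y)}\le\frac{1}{2k_I+1}.
\end{equation}

Let $u=\{j:\ell_j\ge1\}$ and $h(\bw)=\prod_{j\in u}h_{I_j}(\omega_j)\in\cH_{\bl}$. Integrating by parts once in each variable of $u$ gives
\[
\int fh=(-1)^{|u|}\int\partial^uf(\bw)\prod_{j\in u}T_{I_j}(\omega_j)\dd\bw .
\]
Each step is justified by Condition~\ref{cond:growth}. The function being differentiated is bounded and locally Lipschitz in the current variable, the tent vanishes at $0$ and $1$, and all integrands are bounded because $T_I\le\phi$.

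The last integrand vanishes off the support of $h$, which has volume $\int h^2$. Condition~\ref{cond:growth} and \eqref{eq:tent} therefore give
\begin{equation}
\label{eq:coef}
|c_h|\le C\prod_{j\in u}\frac1{2k_{I_j}+1}.
\end{equation}
Among the dyadic intervals of a given length, $k_I$ takes each value at most twice. When we square \eqref{eq:coef} and sum over $\cH_{\bl}$, each $j\in u$ thus contributes a factor of at most $2\sum_{k\ge0}(2k+1)^{-2}=\pi^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Jensen's inequality and (S1), $\E(Qg)^2\le\int g^2$ for all $g\in L^2$. We may therefore apply $Q$ to \eqref{eq:expansion} term by term, with convergence in mean square. The two lemmas give
\begin{equation}
\label{eq:variance}
\E\Bigl(Qf-\int f\Bigr)^2=\sum_{h\ne1}c_h^2\,\E(Qh)^2
\le C^2\pi^{2s}\,2^{-n}\sum_{|\bl|>n}2^{-|\bl|}.
\end{equation}
Every $\bl$ with $|\bl|>n$ can be written as $\bk+\bm r$ with $\bk,\bm r\in\N_0^s$ and $|\bk|=n+1$. Hence
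\begin{equation}
\label{eq:tail}
\sum_{|\bl|>n}2^{-|\bl|}\le\sum_{|\bk|=n+1}2^{-n-1}\sum_{\bm r\in\N_0^s}2^{-|\bm r|}
=2^{s-n-1}\binom{n+d+1}{d}.
\end{equation}
Since $2\pi^2<20$ and $2^{-2n}=2^{2t}/M^2$, part (i) follows.

For part (ii) we use $d\le8t+6$. This is clear for the usual parameter of a Sobol' sequence, which satisfies $t\ge d-1$, and Lemma~\ref{lem:rao} proves it for every $(t,d+1)$-sequence in base $2$. The inequality of arithmetic and geometric means and $m\ge\max(t,4)$ now give
\[
d!\binom{n+d+1}{d}=\prod_{i=2}^{d+1}(n+i)\le\Bigl(n+\frac{d+3}2\Bigr)^d\le(m+3t+5)^d\le(6m)^d.
\]
As $20\cdot6<2^7$, part (i) implies part (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shift}}
\label{pf:shift}

\begin{proof}
Suppose $\ell_s\ge1$. By \eqref{eq:shiftgrowth}, the factor with $j=s$ in \eqref{eq:coef} can be replaced by $\max T_{I_s}=2^{-\ell_s}$. There are $2^{\ell_s-1}$ choices of $I_s$, so
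\[
\sum_{h\in\cH_{\bl}}c_h^2\le C^2(\pi^2/4)^s\,2^{-\ell_s}.
\]
For $\ell_s=0$ this is Lemma~\ref{lem:coef}. Each term of the last sum in \eqref{eq:variance} thus gains a factor $2^{-\ell_s}$. As in \eqref{eq:tail},
\[
\sum_{|\bl|>n}2^{-|\bl|-\ell_s}\le2^{s-n-1}\sum_{|\bk|=n+1}2^{-k_s}\le2^{s-n}\binom{n+d}{d-1},
\]
because at most $\binom{n+d}{d-1}$ of these vectors $\bk$ share a value of $k_s$. We conclude as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\label{pf:det}

\begin{proof}
By inclusion--exclusion, $|Q\one_B-\operatorname{vol}B|\le\delta:=2^sD_M^*$ for every axis-parallel box $B$ in the cube. Let $P_j=[1/M,1-1/M]$ for $j\le d$, let $P_s=(0,1)$, and let $P=\prod_jP_j$. Define $g(\bw)$ as the value of $f$ at the point of $P$ nearest to $\bw$.

Put $\chi(y,z)=\one\{\tfrac12<y<z\}-\one\{z<y<\tfrac12\}$. The fundamental theorem of calculus, applied in each variable starting from $\tfrac12$, gives
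\[
g(\bw)=\sum_{u\subseteq\{1,\dots,s\}}\int_{\prod_{j\in u}P_j}\partial^uf(\bm y_u,\tfrac12)\prod_{j\in u}\chi(y_j,\omega_j)\dd\bm y_u ,
\]
where the variables outside $u$ are set to $\tfrac12$. For fixed $\bm y_u$, the product is, up to sign, the indicator of a box in $\bw$. By \eqref{eq:shiftgrowth},
\[
\Bigl|Qg-\int g\Bigr|\le2C\delta\Bigl(1+\int_{1/M}^{1-1/M}\frac{\dd y}{\phi(y)}\Bigr)^d\le2C\delta(1+2\log M)^d.
\]
Next, $f=g$ on $P$, and $|f-g|\le4$ everywhere by \eqref{eq:cos}. The complement of $P$ has volume at most $2d/M$. Since $P$ is a box, its complement contains a fraction at most $2d/M+\delta$ of the points. Therefore
\[
\Bigl|Q(f-g)-\int(f-g)\Bigr|\le4\Bigl(\frac{4d}{M}+\delta\Bigr).
\]
Adding the two bounds proves the theorem.
\end{proof}

\section{A Supplementary Technical Lemma}
\label{app:tech}

It is known that $t$ must grow linearly with $s$ \citep{NX96}. The following weak form is enough for us. Its proof is the dimension count of \citet{Rao47}.

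\begin{lemma}
\label{lem:rao}
Every $(t,s)$-sequence in base $2$ satisfies $s\le8t+7$.
\end{lemma}

\begin{proof}
Let $k=t+1$ and suppose $s\ge8k$. The first $2^{t+2k}$ points form a $(t,t+2k,s)$-net. Consider the $\pm1$-valued functions $\prod_{j\in v}h_{[0,1)}(\omega_j)$ with $|v|=k$. The product of two distinct ones lies in some $\cH_{\bl}$ with $0<|\bl|\le2k$, so it sums to zero over the net. Their restrictions to the net are thus $\binom sk$ nonzero orthogonal vectors in a space of dimension $2^{t+2k}$. This contradicts $\binom sk\ge(s/k)^k\ge2^{3k}>2^{t+2k}$.
\end{proof}

\end{document}
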